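# Sharp Limits on Memorization from Input Curvature and Model Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Input loss curvature, the trace of the Hessian of the loss with respect to the input, is used as a cheap proxy for memorization. Ravikumar, Soufleri, Hashemi and Roy (2024) bound Feldman's memorization score by a linear function of curvature plus a large offset. We find the best possible slope when curvature is bounded at all inputs and the score is averaged over the sample. For a stable learner with curvature at most $K$, trained on $m$ inputs of unit total variance in any dimension, average memorization is at most $(1+o(1))K/(2\log m)$. The constant is attained. We then determine the effect of model size. For Gaussian inputs in $\mathbb R^d$ and models described by $p$ nats, the largest average memorization is

$$\min\Big\{1,\;K\,\frac{1-e^{-2p/(md)}}{2\log(p/d)}\Big\}+o(1),$$

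whenever $p\gg d$ and $m\log^3(p/d)\ll p=O(md)$. The resulting lower bound on curvature exceeds the one implied by the law of robustness by the unbounded factor $\log(p/d)$.

## 1 Introduction

Large models can fit individual training examples, including mislabeled ones. Feldman (2020) measures this by the change in the prediction on an example when that example is left out of training. Computing the score requires retraining, so Garg et al. (2024) proposed input loss curvature as a proxy.

Ravikumar et al. (2024a, Theorem 5.1) support the proxy with an inequality which, for losses in $[0,1]$, has the form

$$|\text{memorization}|\le\text{curvature}+c_1 .$$

The slope does not depend on the sample size $m$. The offset contains $4m-1$ times a generalization parameter, and their Lemma A.1 sets that parameter to at least $2/m$. Hence $c_1\ge7$, while the score is at most $1$. This leaves open how much memorization a given curvature permits.

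We answer that question with exact leading constants. Our bounds concern the average score and assume that curvature is bounded at all inputs. Some assumption away from the data point is necessary: an example can be fully memorized although the leave-one-out loss is constant near it (Section 6).

The trace of the Hessian governs how fast the loss changes when Gaussian noise is added to the input. Memorization is therefore at most the curvature times the noise variance needed to make training inputs look like test inputs. Most of our work goes into computing this variance.

Our contributions are the following.

- We bound average memorization by $(1+o(1))K/(2\log m)$, for every dimension, distribution of unit total variance, and stable learner (Theorem 5.2).
- We prove a stronger bound for models of limited size (Theorem 5.3).
- We construct learners that attain both bounds. As a consequence, the curvature needed to fit $m$ random labels is $(2+o(1))\log m$. With $p=o(md)$ nats it is $(\frac12+o(1))\frac{md}{p}\log\frac pd$ (Theorem 5.4 and Corollary 5.5).
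- We show that the rate $1/\log m$ remains optimal for the sum of absolute eigenvalues, and that no decaying rate holds for the Frobenius norm (Proposition 6.1).

## 2 Preliminaries and Notation

An example is $z=(x,y)\in\mathbb R^d\times\mathcal Y$, with $|\mathcal Y|=q$. The training set $S=(z_1,\dots,z_m)$ is drawn i.i.d. from $\mathcal D$, and $S^{\setminus i}$ omits $z_i$. A randomized learner $\mathcal A$ with seed $\phi$ returns $h_S$. The loss $\ell(h,x,y)\in[0,1]$ is twice continuously differentiable in $x\in\mathbb R^d$. Population and empirical risks are $R(h)$ and $R_{emp}(h,S)$, and

$$\mathrm{gen}(\mathcal A)=\mathbb E\,[R(h_S)-R_{emp}(h_S,S)].$$

We write $\gamma=N(0,I_d)$. The vector $\alpha\sim\gamma$ is independent of everything else. Logarithms are natural, $I(\cdot\,;\cdot)$ is mutual information, and TV is total variation distance. The notation $a\ll b$ means $a/b\to0$.

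## 3 Background

**Memorization.** We use the loss form of the score:

$$\mathrm{mem}(\mathcal A,S,i)=\mathbb E_\phi[\ell(h_{S^{\setminus i}},z_i)-\ell(h_S,z_i)],\qquad \overline{\mathrm{mem}}(\mathcal A)=\mathbb E_S\,\frac1m\sum_i\mathrm{mem}(\mathcal A,S,i).$$

If a label is drawn from the model's output and $\ell$ is the probability that it is wrong, this is exactly Feldman's score.

**Error Stability.** The learner is $\beta$-stable if $|\mathbb E_\phi R(h_S)-\mathbb E_\phi R(h_{S^{\setminus i}})|\le\beta$ for all $S$ and $i$. Since $z_i$ is independent of $S^{\setminus i}$,

$$|\overline{\mathrm{mem}}(\mathcal A)-\mathrm{gen}(\mathcal A)|\le\beta.\tag{1}$$

In informal statements, "stable" means that $\beta$ is negligible.

**Input Loss Curvature.** Let $\mathrm{Curv}(h,x,y)=\operatorname{tr}\nabla_x^2\ell(h,x,y)$. A learner has *curvature at most $K$* if $|\mathrm{Curv}(h,x,y)|\le K$ for all its outputs $h$ and all $(x,y)$. A bound on the sum of absolute eigenvalues implies this condition.

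**Model Size.** A learner has *size $p$* if its outputs lie in a fixed set of at most $e^p$ hypotheses. A network with $P$ weights of $w$ bits each has size $Pw\log2$.

**Membership Advantage.** Let $J$ be a uniform index and let $(x',y')\sim\mathcal D$ be fresh. Define

$$\mathrm{adv}(t)=\mathrm{TV}\big((h_S,\;x_J+\sqrt t\,\alpha,\;y_J),\ (h_S,\;x'+\sqrt t\,\alpha,\;y')\big).$$

This is the best advantage of a membership attacker who sees the model and a noisy copy of the candidate example.

## 4 Related Work

**Input Loss Curvature** was linked to memorization by Garg et al. (2024) and Ravikumar et al. (2024a), and to membership inference by Ravikumar et al. (2024b). For diffusion models, Sule et al. (2026) bound individual memorization by leave-one-out curvature and further example-dependent terms, without stability or bounded loss. Che et al. (2026) give tight bounds on memorization under differential privacy. We know of no earlier determination of the optimal slope in curvature. The relation between input noise and the Laplacian of the loss is classical (Bishop, 1995).

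**Laws of Robustness.** Bubeck and Sellke (2021) show that fitting $\varepsilon$ below the noise level requires a Lipschitz constant $\Omega(\varepsilon\sqrt{md/p})$. Peter (2026) treats inputs with exponential concentration. A loss of curvature at most $K$ is $\sqrt{2K}$-Lipschitz (Appendix A.1), so the law of robustness gives $K=\Omega(\varepsilon^2md/p)$. For $p=o(md)$ and fixed $\varepsilon$, we obtain the sharp bound $K\ge(\varepsilon-o(1))\frac{md}p\log\frac pd$.

**Smoothed Measures.** Theorem 5.2 uses the truncation proof of the soft covering lemma (Wyner, 1975; Cuff, 2013). Goldfeld et al. (2020) study the convergence of Gaussian-smoothed empirical measures. Our Lemma A.1 resembles the decomposition of Eldan (2018) into Gaussian shifts, but it assumes only an entropy bound. Its proof adapts the auxiliary Gaussian channel of El Alaoui and Montanari (2022). We also use the second moment method for Gaussian detection (see Addario-Berry et al., 2010) and a per-example information bound (Bu et al., 2020).

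## 5 Linking Memorization, Input Curvature and Model Size

We first bound memorization in terms of the sample size, then in terms of the model size. We then show that both bounds are attained.

### 5.1 Memorization and Sample Size

**Lemma 5.1 (Curvature Times Noise Variance).** *If $\mathcal A$ has curvature at most $K$, then for every $t>0$,*

$$\mathrm{gen}(\mathcal A)\le\mathrm{adv}(t)+K\int_0^t\mathrm{adv}(s)\,ds.$$

**Theorem 5.2 (Curvature Bounds Memorization in Every Dimension).** *Suppose $\mathbb E\|x-\mathbb Ex\|^2\le r^2$, and let $\mathcal A$ be $\beta$-stable with curvature at most $K$. For every $\Lambda>0$,*

$$\overline{\mathrm{mem}}(\mathcal A)\le\left(\sqrt{Kr^2\,\frac{\Lambda+1}{2\Lambda^2}}+\Big(\frac{qe^\Lambda}{4m}\Big)^{1/4}\right)^2+\beta.$$

*In particular, if $Kr^2\ge1$ and $q=m^{o(1)}$, then*

$$\overline{\mathrm{mem}}(\mathcal A)\le(1+o(1))\frac{Kr^2}{2\log m}+\beta.$$

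*Sketch of Proof.* A copy of $x$ with noise variance $t$ carries at most $r^2/(2t)$ nats about $x$. Once this falls below $\log m$, the smoothed training set resembles the smoothed population. We insert a quantitative form of this fact into Lemma 5.1. Appendices A.1 and A.2 contain the proofs.

**Interpreting the Theory.** The relation is linear, as Ravikumar et al. (2024a) proposed. However, the slope tends to zero with $m$, and stability enters as $\beta$ instead of $m\beta$. No assumption on generalization, model bias, adjacency or third derivatives is needed.

### 5.2 Memorization and Model Size

We consider sequences of parameters with

$$p\gg d,\qquad p\gg m\log^3(p/d),\qquad p=O(md),\tag{2}$$

and we define

$$t_*=\frac{1-e^{-2p/(md)}}{2\log(p/d)}.$$

The curvature bound $K$ may vary arbitrarily along the sequence.

**Theorem 5.3 (Small Models Need More Curvature).** *Assume (2). Let $x\sim N(0,I_d/d)$, let $q$ be fixed, and let the law of $y$ given $x$ be arbitrary. Every $\beta$-stable learner of size $p$ and curvature at most $K$ satisfies*

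$$\overline{\mathrm{mem}}(\mathcal A)\le Kt_*+\beta+o(1).$$

*Sketch of Proof.* Given the model, a noisy training input is close in law to a mixture of shifted Gaussians. Rate-distortion theory limits the mean squared length of the shifts. The geometry of the sample forces two independent shifts to be nearly orthogonal, except with probability about $d/p$. Such a mixture is undetectable until its shifts reach $\sqrt{2\log(p/d)}$ noise standard deviations. Appendices A.3 and A.4 contain the proof.

**Interpreting Theorem 5.3.** When $p=o(md)$, we have $t_*\sim p/(md\log(p/d))$. When $p/(md)$ is a large constant, $t_*$ is close to the slope $1/(2\log m)$ of Theorem 5.2.

### 5.3 Attaining the Bounds

In this subsection $x\sim N(0,I_d/d)$, and $y\sim\mathrm{Bernoulli}(\pi)$ is independent of $x$, for a fixed $\pi\in(0,1]$. Hypotheses are functions $h:\mathbb R^d\to[0,1]$, and $\ell=|y-h(x)|$ is the probability of a wrong label. Put

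$$t_\pi=\frac{1-e^{-2p/(\pi md)}}{2\log(p/d)}.$$

**Theorem 5.4 (Matching Learners).** *Assume (2). For every $K>0$ there is a deterministic learner of size $p$ and curvature at most $K$ with*

$$\overline{\mathrm{mem}}(\mathcal A)\ge(\pi-o(1))\min\{1,Kt_\pi\},\qquad\beta=o(\min\{1,Kt_\pi\}).$$

*If $Kt_\pi\ge1$, its expected training loss is $o(1)$.*

*Sketch of Proof.* The learner splits the positive examples into groups and stores a quantized mean direction for each group. These directions give a membership test that survives noise of variance almost $t_\pi$. The output is a rescaled Newtonian potential of this test, so its Laplacian is a multiple of the test itself. Appendix A.5 contains the proof.

Taking $\pi=1$ matches Theorem 5.3. When $p=o(md)$, every $\pi$ matches its slope. Taking $\pi=1$, $d\gg\log^3m$ and $p=Cmd$, and letting $C$ grow slowly, matches the constant in Theorem 5.2.

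**Corollary 5.5 (The Curvature of Fitting Random Labels).** *Let $\pi=1/2$. The curvature necessary and sufficient for expected training loss $o(1)$ is*

1. *$(2+o(1))\log m$, if model size is unrestricted and $d\gg\log^3m$;*
2. *$(\frac12+o(1))\frac{md}{p}\log\frac pd$, for size $p$ satisfying (2) with $p=o(md)$.*

The proof is in Appendix A.6.

## 6 Examples

Ravikumar et al. (2024a) describe curvature as the sum of the absolute eigenvalues of the Hessian $H$, write it as $\operatorname{tr}H$, and estimate $\operatorname{tr}H^2$. The next two examples show which of these choices affect the answer.

**Proposition 6.1 (Other Measures of Curvature).** *For each $m\ge2$ there are problems with inputs in the unit ball and fair random labels, and learners with $\beta=0$, such that:*

1. *for any given $a\in(0,1]$, $\overline{\mathrm{mem}}\ge\frac a2(1-\frac1m)$, and the absolute eigenvalues of $H$ sum to $O(a\log m)$ everywhere;*
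2. *$\overline{\mathrm{mem}}\ge\frac12(1-\frac1e)(1-\frac1m)$, and $\|H\|_F\le12$ everywhere.*

The proof is in Appendix A.7. The first example shows that absolute eigenvalues can improve Theorem 5.2 by at most a constant factor. With $a=1$, it also has examples of score $1$ at which the leave-one-out Hessian vanishes. The second shows that a bound on $\operatorname{tr}H^2$ gives no decay in $m$ that is uniform in the dimension.

## 7 Conclusion

We determined the optimal slope between average memorization and uniformly bounded input curvature, with and without a limit on model size. The bound without a size limit is distribution-free. The size-dependent law is proved for Gaussian inputs in the range (2). Two questions remain open: the law when $p/m=O(\log^3(p/d))$, and the sharp constant for the sum of absolute eigenvalues.

## Impact Statement

This work is theoretical. It bounds average memorization and gives no privacy guarantee for an individual example. Low curvature measured at one example should not be taken as evidence that the example was not memorized.

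## A Proofs

### A.1 Proof of Lemma 5.1

Let $P_tf(x)=\mathbb Ef(x+\sqrt t\alpha)$, and let $B_t$ be standard Brownian motion. Suppose $f\in C^2$ and that $f$ and $\Delta f$ are bounded. By Itô's formula, $f(x+B_t)-\frac12\int_0^t\Delta f(x+B_s)\,ds$ is a local martingale. It is bounded on finite intervals, so it is a martingale, and

$$f=P_tf-\frac12\int_0^tP_s\Delta f\,ds.\tag{3}$$

For a function $g$, put

$$D_t[g]=\mathbb E\,g(h_S,x'+\sqrt t\alpha,y')-\mathbb E\,g(h_S,x_J+\sqrt t\alpha,y_J).$$

Applying (3) to the loss gives

$$\mathrm{gen}(\mathcal A)=D_t[\ell]-\frac12\int_0^tD_s[\mathrm{Curv}]\,ds.\tag{4}$$

The loss takes values in an interval of length $1$, and the curvature in one of length $2K$. Thus $D_t[\ell]\le\mathrm{adv}(t)$ and $|D_s[\mathrm{Curv}]|\le2K\,\mathrm{adv}(s)$. ∎

For the Lipschitz bound in Section 4, differentiate (3) and use $\|\nabla P_sg\|\le\|g\|_\infty/\sqrt s$, with $g=f-\frac12$ and $g=\Delta f$. This gives $\|\nabla f\|\le1/(2\sqrt t)+K\sqrt t$, whose minimum over $t$ is $\sqrt{2K}$.

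### A.2 Proof of Theorem 5.2

Translate so that $\mathbb Ex=0$. Revealing $S$ can only increase the advantage. Hence $\mathrm{adv}(t)$ is at most the expected TV distance between the smoothed empirical law and the smoothed population law.

Use the reference measure $N(0,tI)\otimes(\text{counting measure on }\mathcal Y)$. The two laws have densities $\frac1m\sum_iG_i$ and $\mathbb EG_1$, where

$$G_i(w,y)=\mathbf 1\{y=y_i\}\exp\Big(\frac{\langle x_i,w\rangle}t-\frac{\|x_i\|^2}{2t}\Big).$$

Split each $G_i$ according to whether it exceeds $e^\Lambda$.

The small part has squared integral at most $e^\Lambda$, and the reference measure has mass $q$. By independence and Cauchy–Schwarz, the small parts contribute at most

$$\eta=\tfrac12\sqrt{qe^\Lambda/m}$$

to the expected TV distance.

The large parts contribute at most their expected mass. With an independent $N\sim N(0,1)$, this mass is

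$$\Pr\Big[\frac{\|x\|^2}{2t}+\frac{\|x\|N}{\sqrt t}>\Lambda\Big]=\Pr[T>t],\qquad T=\|x\|^2\Big(\frac{N+\sqrt{N^2+2\Lambda}}{2\Lambda}\Big)^2.$$

The cross term in $T$ is odd in $N$. Therefore

$$\mathrm{adv}(t)\le\Pr[T>t]+\eta,\qquad\mathbb ET\le r^2\,\frac{\Lambda+1}{2\Lambda^2}.\tag{5}$$

Average Lemma 5.1 over an exponential time of rate $\lambda$:

$$\mathrm{gen}(\mathcal A)\le(K+\lambda)\int_0^\infty e^{-\lambda t}\,\mathrm{adv}(t)\,dt\le(K+\lambda)\Big(\mathbb ET+\frac\eta\lambda\Big).$$

The infimum over $\lambda>0$ is $(\sqrt{K\,\mathbb ET}+\sqrt\eta)^2$. Together with (1), this proves the first claim. For the second, take $\Lambda=\log(m/q)-6\log\log m$, which gives $\eta=\frac12(\log m)^{-3}$. ∎

### A.3 Two Gaussian Lemmas

For a random vector $X$, let $X_s=e^{-s}X+\sqrt{1-e^{-2s}}\,Z$, with an independent $Z\sim\gamma$. If $X\sim\nu=f\gamma$, write $\nu_s=f_s\gamma$ for the law of $X_s$. Define

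$$\mathrm{Fi}(\nu)=\int\|\nabla\log f\|^2d\nu,\qquad\psi(b)=d(1-e^{-2b/d}).$$

The function $\psi$ is increasing and $2$-Lipschitz on $[0,\infty)$. We use four standard facts.

**(F1) Log-Sobolev inequality.** $\mathrm{KL}(\nu\|\gamma)\le\frac12\mathrm{Fi}(\nu)$, and the same holds relative to any translate of $\gamma$. Consequently $\mathrm{KL}(\nu_s\|\gamma)\le e^{-2s}\mathrm{KL}(\nu\|\gamma)$ (Bakry et al., 2014).

**(F2) De Bruijn and Bakry–Émery identities.** For bounded $f$ and $s>0$ (Bakry et al., 2014),

$$\frac d{ds}\mathrm{KL}(\nu_s\|\gamma)=-\mathrm{Fi}(\nu_s),\qquad\frac d{ds}\mathrm{Fi}(\nu_s)=-2\,\mathrm{Fi}(\nu_s)-2\int\|\nabla^2\log f_s\|_F^2\,d\nu_s.$$

**(F3) I-MMSE.** Let $\mathbb E\|V\|^2<\infty$ and $U_\sigma=\sqrt\sigma V+N$, with $N\sim\gamma$ independent of $(V,Q)$. Then (Guo et al., 2005)

$$I(V;U_\kappa\mid Q)=\frac12\int_0^\kappa\mathbb E\|V-\mathbb E[V\mid Q,U_\sigma]\|^2\,d\sigma.$$

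**(F4) Rate-distortion and conditional entropy power.** If $X\sim\gamma$, then (Shannon, 1959; Bergmans, 1974)

$$\mathbb E\|\mathbb E[X\mid Q]\|^2\le\psi(I(X;Q)),\qquad\psi(I(X_s;Q))\le e^{-2s}\psi(I(X;Q)).$$

**Lemma A.1 (Smoothing Leaves a Mixture of Shifts).** *Let $X\sim\gamma$, and let $Q$ take finitely many values with $I(X;Q)\le b$. Let $0<\rho_0<e^{-2}$. There are $s\in[1,2]$ and a randomized function $U$ of $(Q,X_s)$ such that $u=e^s\,\mathbb E[X_s\mid Q,U]$ satisfies*

$$\mathbb E\|u\|^2\le\psi(b)+C\rho_0b,$$

*and, for every $0<\rho\le\rho_0$,*

$$\mathrm{TV}\big((Q,\;\rho X+\sqrt{1-\rho^2}\,\alpha),\ (Q,\;\rho u+\alpha)\big)\le C\sqrt{\rho_0^3\,b}.$$

*Here $C$ is an absolute constant.*

**Proof.** *Choosing $s$.* The law of $X$ given $Q$ has a bounded density $f^Q$ relative to $\gamma$, and its average KL divergence from $\gamma$ is at most $b$. By (F2), Fisher information decreases in $s$, and its average at $s=1$ is at most $b$. Integrating the second identity over $[1,2]$ yields an $s\in[1,2]$ for which

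$$Y=X_s,\qquad V=\nabla\log f_s^Q(Y),\qquad\Sigma=\nabla^2\log f_s^Q(Y)$$

satisfy $\mathbb E\|V\|^2\le b$ and $\mathbb E\|\Sigma\|_F^2\le b$.

The function $f_s^Q$ is a Gaussian smoothing of a bounded nonnegative function. It is therefore bounded and positive, and its logarithmic derivatives grow at most polynomially. This justifies the integrations by parts below.

*Choosing $U$.* Put $\kappa=e^s\rho_0<1$ and $W=\kappa Y+\sqrt{1-\kappa^2}\,\alpha$. Let $U_\sigma=\sqrt\sigma V+N$, with an independent $N\sim\gamma$. For $\sigma\le\kappa$, (F3) gives

$$I(Y;U_\sigma\mid Q)\le\kappa b/2.\tag{6}$$

Both $Y$ and $W$ have law $\gamma$. Applying (F1) conditionally on $(Q,U_\kappa)$ gives

$$I(W;U_\kappa\mid Q)\le I(W;Q,U_\kappa)\le\kappa^2I(Y;Q,U_\kappa)\le2\kappa^2b.$$

Also, $U_\kappa$ and $W$ are independent given $(Q,V)$. The chain rule and (F3) therefore give

$$\begin{aligned}I(W;U_\kappa\mid Q)&=I(V;U_\kappa\mid Q)-I(V;U_\kappa\mid Q,W)\\&=\frac12\int_0^\kappa\mathbb E\big\|\mathbb E[V\mid Q,U_\sigma,W]-\mathbb E[V\mid Q,U_\sigma]\big\|^2d\sigma.\end{aligned}$$

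Hence we can fix $\sigma\le\kappa$ such that $U=U_\sigma$ satisfies

$$\mathbb E\big\|\mathbb E[V\mid Q,U,W]-\mathbb E[V\mid Q,U]\big\|^2\le4\kappa b.\tag{7}$$

*The length of the shifts.* By (F4) and (6),

$$\mathbb E\|u\|^2\le e^{2s}\,\psi\big(I(Y;Q)+\kappa b/2\big)\le\psi(b)+e^{2s}\kappa b.$$

This is the first claim.

*Closeness to a Gaussian.* Given $(Q,U)$, the density of $Y$ relative to $\gamma$ is proportional to

$$f_s^Q(y)\exp\big(-\tfrac12\|U-\sqrt\sigma\,\nabla\log f_s^Q(y)\|^2\big).$$

Its logarithmic gradient at $y=Y$ is $\Psi=V+\sqrt\sigma\,\Sigma N$. Gaussian integration by parts gives $\mathbb E[\Psi\mid Q,U]=\mathbb E[Y\mid Q,U]$. Differentiating under the smoothing integral shows that the conditional density of $W$ relative to $\gamma$ has logarithmic gradient $\kappa\,\mathbb E[\Psi\mid Q,U,W]$.

Apply (F1) relative to $N(\rho_0u,I)$, whose mean equals $\kappa\,\mathbb E[\Psi\mid Q,U]$. Using (7),

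$$\begin{aligned}\mathbb E\,\mathrm{KL}\big(\mathrm{law}(W\mid Q,U)\,\|\,N(\rho_0u,I)\big)&\le\frac{\kappa^2}2\,\mathbb E\big\|\mathbb E[\Psi\mid Q,U,W]-\mathbb E[\Psi\mid Q,U]\big\|^2\\&\le\kappa^2\big(4\kappa b+\sigma\,\mathbb E\|\Sigma\|_F^2\big)\le5\kappa^3b.\end{aligned}$$

The pair $(Q,W)$ has the law of $(Q,\rho_0X+\sqrt{1-\rho_0^2}\,\alpha)$. Pinsker's inequality, followed by discarding $U$, proves the second claim for $\rho=\rho_0$. For smaller $\rho$, multiply both vectors by $\rho/\rho_0$ and add independent Gaussian noise of variance $1-\rho^2/\rho_0^2$. This cannot increase TV. ∎

**Lemma A.2 (No Direction Captures Many Points).** *For i.i.d. $Y_1,\dots,Y_m\sim\gamma$ and $c>0$,*

$$\mathbb E\sup_{\|\theta\|=1}\frac1m\sum_i(\langle\theta,Y_i\rangle-c)_+^2\le\frac{3d}m+2e^{-c^2/2}.$$

**Proof.** The supremum equals $\Xi^2/m$, where

$$\Xi=\sup\Big\{\sum_iv_i(\langle\theta,Y_i\rangle-c):\ \|\theta\|=1,\ v\ge0,\ \|v\|\le1\Big\}.$$

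On this index set,

$$\|v\theta^\top-v'\theta'^\top\|_F^2=\|v-v'\|^2+\langle v,v'\rangle\|\theta-\theta'\|^2\le\|v-v'\|^2+\|\theta-\theta'\|^2.$$

Of two Gaussian processes with equal means, the one with larger increment variances has the larger expected supremum (Sudakov–Fernique; see Vitale, 2000). Compare with $\langle g,\theta\rangle+\sum_iv_i(g_i'-c)$, for independent standard Gaussian vectors $g$ and $g'$. This gives

$$\mathbb E\,\Xi\le\sqrt d+\sqrt{m\,\mathbb E(g_1'-c)_+^2}\le\sqrt d+\sqrt{me^{-c^2/2}}.$$

Finally, $\Xi$ is $1$-Lipschitz in the data, so $\operatorname{Var}\Xi\le1$ by the Gaussian Poincaré inequality. ∎

### A.4 Proof of Theorem 5.3

By (1), it suffices to prove $\mathrm{gen}(\mathcal A)\le Kt_*+o(1)$. We may assume $Kt_*\le1$. Fix $\zeta\in(0,1/4)$, and take limits with $\zeta$ fixed. Set

$$\Lambda=\log(p/d),\qquad b=p/m+\log q.$$

By (2), we have $\Lambda\to\infty$, $b\gg\Lambda^3$ and $b=O(d)$. Thus

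$$\psi(b)=(1+o(1))\,2\Lambda\,d\,t_*\asymp b.\tag{8}$$

**Step 1: Reduction to shifts.** Let $X=\sqrt d\,x_J$ and $Q=(h_S,y_J)$. The inputs are independent, so

$$I(X;Q)\le\frac1m\sum_iI(x_i;h_S)+\log q\le\frac{I(S;h_S)}m+\log q\le b.$$

For $v\ge\zeta$, put $\rho=(1+v\,d\,t_*)^{-1/2}$. Up to scaling, the training input with noise variance $vt_*$ is $W=\rho X+\sqrt{1-\rho^2}\,\alpha$. Let $\rho_0$ be the value of $\rho$ at $v=\zeta$. By (8), $\rho_0^2\asymp\Lambda/b$, and hence $\rho_0^3b\to0$.

The pairs $(h_S,y_J)$ and $(h_S,y')$ are within $\frac12\sqrt{q/m}$ in TV, by comparing empirical and true label frequencies. By (F1), the noisy test input has mutual information at most $\rho^2\log q=o(1)$ with $(h_S,y')$. By Pinsker's inequality, we may replace it by an independent Gaussian at a cost of $o(1)$.

Take $s$, $U$ and $u$ from Lemma A.1. Uniformly in $v\ge\zeta$, we obtain

$$\mathrm{adv}(vt_*)\le\mathbb E_Q\,\mathrm{TV}\big(\mathrm{law}(\rho u+\alpha\mid Q),\gamma\big)+o(1).\tag{9}$$

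Moreover, $\mathbb E\|u\|^2\le(1+o(1))\,2\Lambda\,d\,t_*$.

**Step 2: Independent shifts rarely overlap.** Put $A^2=2(1-2\zeta)\Lambda$ and $M=e^{(1-\zeta)\Lambda}$. Let $u'$ be a conditionally independent copy of $u$ given $Q$, and define

$$\omega_Q=\Pr\big[\rho^2\langle u,u'\rangle>\zeta^4,\ \rho\|u'\|\le A\ \big|\ Q\big].$$

With $\theta=u'/\|u'\|$, this event implies

$$\langle\theta,\mathbb E[X_s\mid Q,U]\rangle>2c,\qquad c=\frac{\zeta^4}{2e^2\rho_0A}.$$

Note that $c^2\asymp b/\Lambda^2\gg\Lambda$.

Realize $X_s$ as $Y_J$, where $Y_1,\dots,Y_m$ are obtained by smoothing the vectors $\sqrt d\,x_i$ with independent noise. These are i.i.d. with law $\gamma$. For each label $y$, use fresh randomness to draw a unit vector $\theta_y$ from the law of $u/\|u\|$ given $Q=(h_S,y)$, choosing arbitrarily where this is undefined. We may take $\theta=\theta_{y_J}$.

The index $J$ is independent of the collection of all $Y_i$ and $\theta_y$. Markov's inequality, conditional Jensen and Lemma A.2 give

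$$\mathbb E\,\omega_Q\le\frac1{c^2}\sum_y\mathbb E(\langle\theta_y,Y_J\rangle-c)_+^2\le\frac q{c^2}\Big(\frac{3d}m+2e^{-c^2/2}\Big)=O(\Lambda^2e^{-\Lambda}).$$

Hence $M\,\mathbb E\,\omega_Q\to0$, uniformly in $v\ge\zeta$.

**Step 3: Short shifts are undetectable.** Condition on $Q$. Let $L_a(w)=e^{\langle a,w\rangle-\|a\|^2/2}$, and define

$$\tilde L_a=L_a\,\mathbf 1\{\|a\|\le A,\ L_a\le M\},\qquad F=\mathbb E[\tilde L_{\rho u}\mid Q],\qquad g=\Pr[\rho\|u\|\le A\mid Q].$$

We have $\log M-A^2/2=\zeta\Lambda$. So for $\|a\|\le A$,

$$\int\tilde L_a\,d\gamma\ge1-\epsilon,\qquad\epsilon=\Pr[N(0,1)>\zeta\Lambda/A]=o(1).$$

Thus $\int F\,d\gamma\ge g(1-\epsilon)$.

Also, $\int\tilde L_a\tilde L_{a'}\,d\gamma\le\min\{e^{\langle a,a'\rangle},M\}$, and the integral vanishes unless both shifts have norm at most $A$. Therefore $\int F^2d\gamma\le e^{\zeta^4}g^2+M\omega_Q$, and

$$\operatorname{Var}_\gamma F\le e^{\zeta^4}-1+2\epsilon+M\omega_Q.$$

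The density of $\rho u+\alpha$ relative to $\gamma$ is at least $F$. Its TV distance from $\gamma$ is therefore at most

$$\int(1-F)_+\,d\gamma\le1-g+\epsilon+\sqrt{\operatorname{Var}_\gamma F}.$$

Let $\xi=\|u\|^2/(d\,t_*A^2)$, which does not depend on $v$. The event $\rho\|u\|>A$ implies $\xi>v$. Averaging over $Q$ and using (9), we get, uniformly in $v\ge\zeta$,

$$\mathrm{adv}(vt_*)\le\Pr[\xi>v]+2\zeta^2+o(1),\qquad\mathbb E\,\xi\le\frac{1+o(1)}{1-2\zeta}.$$

**Step 4: Integration.** Apply Lemma 5.1 with $t=t_*/\zeta$, using $\mathrm{adv}\le1$ for $v<\zeta$:

$$\mathrm{gen}(\mathcal A)\le\zeta\,\mathbb E\xi+2\zeta^2+Kt_*\,(\mathbb E\xi+3\zeta)+o(1)\le Kt_*+C\zeta+o(1),$$

where $C$ is absolute. Since $\zeta$ was arbitrary, the theorem follows. ∎

### A.5 Proof of Theorem 5.4

Fix $\zeta\in(0,1/10)$, and put

$$\Lambda=\log\frac pd,\qquad\lambda=\frac p{\pi md},\qquad\mu^2=1-e^{-2\lambda},\qquad n=\lceil\zeta/\lambda\rceil.$$

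Then $t_\pi=\mu^2/(2\Lambda)$. By (2), we have $d\to\infty$, $d\mu^2\gg\Lambda$, $n=o(m)$ and $\zeta\le n\lambda=O(1)$. The learner uses these same parameters on $S$ and on $S^{\setminus i}$.

**The stored directions.** Fix a codebook of $\lfloor e^{n\lambda d}\rfloor-1$ unit vectors with the following property. With probability $1-o(1)$, a uniform unit vector has inner product at least $\sqrt{1-e^{-2n\lambda}}-o(1)$ with some codeword. A random codebook shows that one exists, because the spherical cap at level $c\in(0,1)$ has measure $(1-c^2)^{d/2+o(d)}$.

The learner takes the positive examples in order and forms as many complete groups of size $n$ as it can, up to $k=\lfloor\pi m/n\rfloor$ groups. For group $j$, it stores the codeword $\theta_j$ best aligned with the group mean. Allowing an empty symbol for missing groups, there are at most $e^{n\lambda dk}\le e^p$ stored lists. Also $k\le e^\Lambda/\zeta$, and the expected number of ungrouped positive examples is $o(m)$.

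A group mean $\bar x$ has uniform direction, and $\sqrt n\,\|\bar x\|\to1$ in probability. For a member $x_i$ of the group, $x_i-\bar x$ is independent of $\bar x$ and has covariance at most $I/d$. Furthermore,

$$\frac{1-e^{-2n\lambda}}n\ge(1-2\zeta)\mu^2.$$

This is immediate if $n=1$. If $n\ge2$, then $n\lambda\le2\zeta$ and the left side is at least $2\lambda(1-n\lambda)$. Since $d\mu^2\to\infty$, each member of group $j$ satisfies

$$\langle\theta_j,x_i\rangle\ge(1-2\zeta)\mu\quad\text{with probability }1-o(1).$$

**The membership test.** Put $\tau=(1-5\zeta)^2t_\pi$, and define

$$E_+=\{w:\max_j\langle\theta_j,w\rangle\ge(1-3\zeta)\mu\},\qquad E_-=\{w:\max_j\langle\theta_j,w\rangle\le(1-4\zeta)\mu\}.$$

Two statements hold uniformly for $s\le\tau$.

First, a grouped input satisfies $x_i+B_s\in E_+$ with probability $1-o(1)$, because $\tau=o(\mu^2)$.

Second, $d\tau\to\infty$. So for every stored list and a fresh input $x$,

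$$\Pr[x+B_s\notin E_-]\le k\exp\Big(-\frac{(1-4\zeta)^2\mu^2}{2(\tau+1/d)}\Big)=o(1).$$

**The hypothesis.** Let $\Omega$ and $\Omega'$ be the closed centered balls with squared radii $d\tau$ and $(1-\zeta)d\tau$. For each stored list, fix a smooth $g:\mathbb R^d\to[-1,1]$ that is supported in $\Omega$ and equals $\pm1$ on $E_\pm\cap\Omega'$. Its Newtonian potential

$$F(x)=\int_0^\infty\mathbb E\,g(x+B_s)\,ds$$

is smooth and satisfies $\Delta F=-2g$.

From any starting point, Brownian motion spends expected time at most $\varrho^2/(d-2)$ in a ball of radius $\varrho$. Hence $|F|\le\tau'$, where $\tau'=d\tau/(d-2)$. The learner outputs

$$h=a\Big(\frac12+\frac F{2\tau'}\Big),\qquad a=\min\{1,K\tau'\}.$$

Then $0\le h\le a$ and $|\Delta h|\le a/\tau'\le K$. The output depends only on the stored list, so the learner has size $p$.

**Its memorization.** Let $T_\pm(x)$ be the expected time that $x+B_s$ spends in $E_\pm\cap\Omega'$. The expected time in $\Omega$ is at most $\tau'$, so

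$$2T_+-\tau'\le F\le\tau'-2T_-.$$

For $s\le(1-2\zeta)\tau$, a noisy input has law $N(0,(s+1/d)I)$ and lies in $\Omega'$ with probability $1-o(1)$. Combining this with the membership test gives

$$\mathbb E\,h_S(x_i)\ge a(1-2\zeta-o(1))\quad\text{for grouped }i,\qquad\mathbb E_x\,h(x)\le a(2\zeta+o(1))\quad\text{for every output }h.\tag{10}$$

Since $h_{S^{\setminus i}}$ is independent of $x_i$, a grouped example has expected score at least $a(1-4\zeta-o(1))$. Negative examples are ignored by the learner and have score $0$. Ungrouped positive examples change the average by $o(a)$. Hence

$$\overline{\mathrm{mem}}(\mathcal A)\ge a\pi(1-4\zeta-o(1)).$$

We have $R(h)=\pi+(1-2\pi)\mathbb E_xh(x)$, so (10) gives $\beta\le a(2\zeta+o(1))$. The negative training inputs are independent of $h_S$, so (10) also bounds the expected training loss by $1-a+2\zeta+o(1)$.

Finally, let $\zeta\to0$ sufficiently slowly. Then $\tau'/t_\pi\to1$, and all the claims follow. ∎

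### A.6 Proof of Corollary 5.5

Every hypothesis has risk $1/2$. Thus $\beta=0$, and expected training loss $o(1)$ means $\mathrm{gen}(\mathcal A)=1/2-o(1)$.

For part 2, Theorem 5.3 gives $K\ge(1/2-o(1))/t_*$. Theorem 5.4 shows that $K=1/t_{1/2}$ suffices, and $t_{1/2}\sim2t_*$ when $p=o(md)$.

For sufficiency in part 1, apply Theorem 5.4 with $p=Cmd$ and let $C$ grow slowly.

For necessity in part 1, the losses of the two labels sum to $1$. Curvature at a noisy test example therefore has mean zero, and (4) gives

$$\mathrm{gen}(\mathcal A)\le\mathrm{adv}(t)+Kt/2.$$

Take $\Lambda=\log(m/2)-6\log\log m$ in (5). Then $2T\log m\to1$ in probability. So $\mathrm{adv}(t)\to0$ at $t=(1+\zeta)/(2\log m)$, for every fixed $\zeta>0$. It follows that $K\ge(2-o(1))\log m$. ∎

### A.7 Proof of Proposition 6.1

In both examples, $\ell=|y-h(x)|$, the labels are fair coins, and $x$ is uniform on $m^2$ points. Every hypothesis has risk $1/2$, so $\beta=0$. Let $\mathcal P$ be the set of distinct positive training inputs. Negative examples and repeated positive examples will have score $0$. A given example is positive and unrepeated with probability at least $\frac12(1-\frac1m)$.

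**Part 1.** Let $d=\lceil2\log_2m\rceil$. By a volume bound, the unit ball contains $m^2$ points at mutual distance at least $1/2$. Use these as the inputs, and output

$$h(x)=a\sum_{v\in\mathcal P}\big(1-16\|x-v\|^2\big)_+^3.$$

The bumps are nonzero on disjoint open balls. Differentiating shows that the absolute eigenvalues of the Hessian sum to at most $96a(d+1)$. An unrepeated positive example has score $a$, and the leave-one-out model vanishes near it.

**Part 2.** Let $d=m^2$ and use the standard basis vectors as the inputs. Output $h=1-e^{-w}$, where $w(x)=\sum_{e_j\in\mathcal P}x_j^4$. An unrepeated positive example has score $1-1/e$. Moreover,

$$\|\nabla^2h\|_F\le e^{-w}\big(\|\nabla^2w\|_F+\|\nabla w\|^2\big)\le e^{-w}\big(12w^{1/2}+16w^{3/2}\big)\le12.\qquad∎$$
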